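# Lower Bounds on the Number of Variables in Exact Reformulations of Transportation Constraints – with Applications to Periodic Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Implicit scheduling models remove the flow variables of transportation constraints and accept more inequalities in exchange. If every supply node reaches an interval of demand nodes, all flow variables can be removed at polynomial cost. We show that this fails when intervals are replaced by arithmetic progressions. We give explicit instances with $n$ nodes and $m=\Theta(n^{4/3})$ flow variables for which every exact linear reformulation with $N\ge2$ inequalities has at least $m^{1-o(1)}/\log^2N$ variables, however the new variables are defined. On these instances, reducing the number of variables to $O(n)$ requires $2^{n^{1/6-o(1)}}$ inequalities. The result follows from a general bound for windows that overlap little and are cut out by hyperplanes in fixed dimension. It extends to rational mixed-integer formulations with unbounded supplies, and to the perfectly matchable subgraph polytopes of the same graphs.

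## 1 Introduction

In this paper, we ask how many variables are needed to express transportation constraints. The setting is the two-stage model of Çezik and Günlük [5]:

$$\textbf{(LP)}\qquad \text{Min}\quad c^1x+c^2y+c^3w$$

Subject to:

$$[x,y,w]\in P \tag{1}$$

$$\sum_{j\in R(i)}v_{ij}=x_i\qquad \text{for all } i\in I \tag{2}$$

$$\sum_{i:\,j\in R(i)}v_{ij}=y_j\qquad \text{for all } j\in J \tag{3}$$

$$v\ge 0. \tag{4}$$

Here $P$ collects the constraints of the application, and $R(i)\subseteq J$ is the *window* of demand nodes accessible from supply node $i$. We write $n=|I|+|J|$ for the number of nodes and $m$ for the number of flow variables $v_{ij}$.

The flow variables only certify that $x$ and $y$ are consistent. The *implicit* models of workforce scheduling, such as those of Bechtold and Jacobs [4] and Thompson [16], therefore replace them by inequalities. Çezik and Günlük show that $O(n^2)$ inequalities suffice whenever the windows are intervals; see also Addou and Soumis [1]. Their computations show why the exchange is attractive. Going from 9,410 variables to 3,027 reduced the solution time, although the numbers of constraints and non-zeros both grew.

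For general windows, removing all flow variables may create exponentially many inequalities. This does not rule out a good implicit model, since a few well chosen auxiliary variables can replace exponentially many inequalities. The two tour scheduling reformulations in [5] are an example. The basic question is thus the following: *do transportation constraints always have a reformulation with nearly $n$ variables and polynomially many inequalities?*

We show that the answer is no, even if the new variables have nothing to do with flows. Reformulations are always exact, as defined in Section 1.1, and logarithms are to base 2.

**Theorem 1** *For every integer $q\ge2$ there is an explicit instance with $n=3q^3$ nodes and $m=q^4$ flow variables, whose windows are arithmetic progressions, with the following properties.*

*(i) Every reformulation with at most $N$ inequalities, $N\ge2$, has at least $m^{1-o(1)}/\log^2N$ variables. The $o(1)$ term tends to zero as $q\to\infty$ and does not depend on $N$.*

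*(ii) For $n^3\le N\le2^n$, there is a reformulation with at most $N$ inequalities and at most $104\,m/\log^{1/3}N$ variables.*

On these instances, a reformulation with polynomially many inequalities, or even $2^{n^{o(1)}}$ of them, needs $n^{4/3-o(1)}$ variables. Up to a factor $n^{o(1)}$, nothing can be gained over (2)–(4). Conversely, a reformulation with $n^{1+o(1)}$ variables needs at least $2^{n^{1/6-o(1)}}$ inequalities. Part (ii) shows that the lower bound has to decrease with a power of $\log N$.

The rest of this section gives the definitions and discusses earlier work. In Section 2, we prove a lower bound under two assumptions on the windows. In Section 3, we apply it to periodic windows, which proves Theorem 1, and then to integer formulations and matching polytopes.

### 1.1 Preliminaries

Let $E=\{(i,j):i\in I,\ j\in R(i)\}$ be the set of arcs, and assume $m=|E|\ge1$. For $e=(i,j)\in E$, let $\chi^e$ be the point $[x,y]$ with $x_i=y_j=1$ and all other entries zero. The points $[x,y]$ for which (2)–(4) has a solution form the cone

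$$C=\operatorname{cone}\{\chi^e:e\in E\}\subseteq\mathbb R^n .$$

For $X\subseteq I$, let $R(X)=\bigcup_{i\in X}R(i)$. The following description is classical, see Gale [9] or [5].

**Proposition 2** *The cone $C$ consists of all $[x,y]\ge0$ that satisfy $\sum_i x_i=\sum_j y_j$ and*

$$\sum_{j\in R(X)}y_j-\sum_{i\in X}x_i\ \ge\ 0\qquad\text{for all }X\subseteq I. \tag{5}$$

Consider a polyhedron

$$Q=\{z\in\mathbb R^D:\ Az\ge b,\ A'z=b'\},$$

where $A$ has $N\ge1$ rows, together with an affine map $\pi:\mathbb R^D\to\mathbb R^n$. We call $(Q,\pi)$ a *reformulation with $D$ variables and $N$ inequalities* if $\pi(Q)=C$. The coefficients are arbitrary real numbers, equations are not counted, and $x$ and $y$ need not be among the variables. For example, (2)–(4) gives $D=N=m$. Notice that a reformulation has to be correct independently of $P$.

Our proof needs less than $\pi(Q)=C$. We call $(Q,\pi)$ a *partial reformulation* if

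$$\{\chi^e:e\in E\}\ \subseteq\ \pi(Q)\ \subseteq\ C .$$

This also covers models with upper bounds, each at least 1, on the supplies and demands.

### 1.2 The Slack Functions

We next translate the problem into one about real functions on $E$. For $X\subseteq I$, let $\sigma_X(e)$ be the left-hand side of (5) at $\chi^e$. Then

$$\sigma_X(i,j)=\begin{cases}1&\text{if } i\notin X \text{ and } j\in R(X),\\ 0&\text{otherwise.}\end{cases} \tag{6}$$

For $j\in J$, let $\delta_j$ be the function that equals 1 on the arcs entering $j$ and 0 elsewhere. The next lemma is the factorization argument of Yannakakis [17], with the dimension recorded.

**Lemma 3** *Given a partial reformulation with $D$ variables and $N$ inequalities, there are a linear space $\mathcal L\subseteq\mathbb R^E$ of dimension at most $D+1$ and non-negative functions $s_0,\ldots,s_N\in\mathcal L$ such that*

*(i) $\delta_j\in\mathcal L$ for all $j\in J$, and*

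*(ii) every $\sigma_X$ is a non-negative combination of $s_0,\ldots,s_N$.*

**Proof.** For each $e\in E$, fix $z^e\in Q$ with $\pi(z^e)=\chi^e$. Let $\mathcal L$ consist of the functions $e\mapsto\alpha(z^e)$, where $\alpha$ is affine on $\mathbb R^D$. Its dimension is at most $D+1$. Taking $\alpha$ to be the $y_j$ coordinate of $\pi$ gives (i).

Set $s_0=1$ and $s_r(e)=A_rz^e-b_r$ for $r=1,\ldots,N$. The left-hand side of (5), composed with $\pi$, is affine and non-negative on the non-empty polyhedron $Q$. By the affine form of Farkas' lemma, it agrees on $Q$ with $\mu_0+\sum_{r\ge1}\mu_r(A_rz-b_r)$ for some $\mu\ge0$. Evaluating at the points $z^e$ gives (ii). ∎

### 1.3 Relationship to Extension Complexity

The *extension complexity* of a polyhedron is the smallest possible number of inequalities $N$, with no restriction on $D$. A result of Fiorini et al. [7] on edge polytopes shows that it is $O(n^2/\log n)$ for $C$. Aprile et al. [2] prove a lower bound of $\Omega(n\log n)$ for the stable set polytope of the incidence graph of a finite projective plane. Their work is the closest to ours. The functions (6) are columns of the matrix they study, and Lemma 4 below is a rectangle argument of the same kind as theirs.

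A lower bound on extension complexity does not answer our question. Such a bound is at most $m$, whereas we allow far more than $m$ inequalities. At the other extreme, Kaibel and Weltge [12] prove exponential lower bounds for several integer programs when no auxiliary variables are allowed.

The usual way to relate $D$ and $N$ is to count faces, as in Goemans [10]. The polyhedron $Q$ has at most $(N+1)^D$ non-empty faces. However, a face of $C$ is determined by the connected components of the arcs that generate it, so $C$ has at most $n^n$ non-empty faces. For $N\ge n$, this comparison cannot give more than $D\ge n$. We know of no earlier superlinear lower bound on $D$ for transportation constraints when an arbitrary polynomial number of inequalities is allowed.

To go beyond $n$, we multiply the slack functions by polynomials of low degree. Bounding a dimension by means of an auxiliary matrix that has low rank on each of a family of rectangles is the rank method of Razborov [14]. Gál [8] applied it to monotone span programs. The proof of Theorem 5 adapts this idea to reformulations.

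## 2 The Lower Bound

In this section we make two assumptions on the windows, and use one in each step of the proof.

For a given arc, we first choose one of the inequalities (5) at random. If $N$ is small, the constraints used to derive it must also be usable for many other random choices. This forces the slack of each such constraint to be concentrated on a few windows and nodes. We then erase these windows and nodes with a polynomial, and recover the indicator function of the given arc. In this way all $m$ indicator functions are obtained from $\mathcal L$ and a small number of monomials.

### 2.1 Windows with Small Overlap

**Assumption 1 (B1):** *Assume that for some integer $t\ge1$:*

*(a) $|R(i)\cap R(i')|\le1$ for all distinct $i,i'\in I$, and*

*(b) for every $i\in I$ and $j\in J\setminus R(i)$, at most $t$ nodes $i'\in I$ satisfy both $j\in R(i')$ and $R(i')\cap R(i)\ne\emptyset$.*

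For example, B1 holds with $t=1$ if the underlying bipartite graph has no cycle of length four or six.

For a non-negative function $s$ on $E$, let

$$Y(s)=\{j\in J:\ s(i,j)>0\text{ for some arc }(i,j)\}.$$

We say that $s$ *fits* a set $X\subseteq I$ if $s(e)>0$ implies $\sigma_X(e)>0$. Every non-negative function with a positive coefficient in a non-negative combination equal to $\sigma_X$ fits $X$.

**Lemma 4** *Suppose that B1 holds. Let $s_0,\ldots,s_N$ be non-negative functions on $E$, and let $\lambda=\log(N+1)$. For every arc $(i,j)\in E$ there is a set $X\subseteq I$ with the following properties.*

*(i) Node $i$ belongs to $X$, and no other node of $X$ has $j$ in its window.*

*(ii) For every $s_r$ that fits $X$, there are sets $Y_r\subseteq J\setminus\{j\}$ and $K_r\subseteq I$ with $j\notin R(K_r)$ such that*

$$Y(s_r)\subseteq\{j\}\cup Y_r\cup R(K_r),\qquad |Y_r|\le2t\lambda,\qquad |K_r|\le t\lambda .$$

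**Proof.** Let

$$K=\{i'\in I\setminus\{i\}:\ R(i')\text{ meets }R(i)\setminus\{j\}\}.$$

By B1(a), the window of each $i'\in K$ meets $R(i)$ in exactly one node, and therefore $j\notin R(K)$. Let $X$ consist of $i$ and a random subset of $K$, in which each node is included independently with probability $1/(2t)$. Every outcome satisfies (i).

Call $s_r$ *rare* if it fits $X$ with probability less than $2^{-\lambda}=1/(N+1)$. By the union bound, there is an outcome that no rare function fits. It is therefore enough to construct $Y_r$ and $K_r$ for every $s_r$ that is not rare. Fix such a function.

We first consider the nodes of $Y(s_r)$ inside $R(i)$. Let $Y_r=(Y(s_r)\cap R(i))\setminus\{j\}$. For each $j'\in Y_r$, choose a supply node $u(j')$ with $s_r(u(j'),j')>0$. By (6), $s_r$ fits $X$ only if none of these supply nodes is in $X$. Since $i$ is always in $X$ and $s_r$ fits with positive probability, we have $u(j')\ne i$, and hence $u(j')\in K$. By B1(a), the nodes $u(j')$ are distinct. Consequently,

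$$2^{-\lambda}\ \le\ \Big(1-\frac1{2t}\Big)^{|Y_r|}\ \le\ 2^{-|Y_r|/(2t)},$$

which gives $|Y_r|\le2t\lambda$.

We next consider the set $W=Y(s_r)\setminus R(i)$. For $j'\in W$, let $K(j')=\{i'\in K:j'\in R(i')\}$. By (6), $s_r$ fits $X$ only if $X$ meets every $K(j')$. In particular, these sets are non-empty. By B1(b), each has at most $t$ elements, so $X$ meets it with probability at most $1/2$.

Let $Z$ be a maximal subset of $W$ for which the sets $K(j')$, $j'\in Z$, are pairwise disjoint. The corresponding events are independent, so $2^{-\lambda}\le2^{-|Z|}$ and $|Z|\le\lambda$. Set

$$K_r=\bigcup_{j'\in Z}K(j').$$

Then $|K_r|\le t\lambda$, and $j\notin R(K_r)$ because $K_r\subseteq K$. Since $Z$ is maximal, $K_r$ meets $K(j')$ for every $j'\in W$. This means that $W\subseteq R(K_r)$, which completes the proof. ∎

The lemma does not yet bound the dimension of $\mathcal L$. The supports of the functions $s_r$ may still contain many arcs, and these functions could satisfy many linear relations. The second assumption deals with this.

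### 2.2 Windows Cut Out by Hyperplanes

**Assumption 2 (B2):** *Assume that there are distinct points $p_j\in\mathbb R^\rho$, $j\in J$, and affine functions $\ell_i$ on $\mathbb R^\rho$, $i\in I$, such that $R(i)=\{j\in J:\ell_i(p_j)=0\}$ for all $i\in I$.*

This holds with a constant $\rho$ whenever the windows are defined by real polynomial equations of bounded degree in a bounded number of attributes that identify the demand nodes. One adds the squares of the equations and uses the monomials as coordinates. Note that B2 restricts the instance only. The reformulation need not be related to the points $p_j$.

**Theorem 5** *Under Assumptions B1 and B2, every partial reformulation with $D$ variables and $N$ inequalities satisfies*

$$m\ \le\ (D+1)\binom{k+\rho}{\rho},\qquad\text{where } k=\lfloor3t\log(N+1)\rfloor. \tag{7}$$

**Proof.** Let $\mathcal L$ and $s_0,\ldots,s_N$ be given by Lemma 3. For a polynomial $f$ on $\mathbb R^\rho$ and a function $g$ on $E$, define

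$$(f\cdot g)(i',j')=f(p_{j'})\,g(i',j').$$

Let $\mathcal M$ be the linear span of all $f\cdot g$ with $\deg f\le k$ and $g\in\mathcal L$. It contains $\mathcal L$. It is spanned by the products of the monomials of degree at most $k$ with a basis of $\mathcal L$, so its dimension is at most the right-hand side of (7). We show that $\mathcal M=\mathbb R^E$.

Fix an arc $(i,j)$ and let $X$ be given by Lemma 4. By Lemma 3(ii),

$$\sigma_X=\sum_{r\in S}\mu_rs_r$$

for some index set $S$ and positive numbers $\mu_r$. Each $s_r$ with $r\in S$ fits $X$, so Lemma 4(ii) provides sets $Y_r$ and $K_r$.

For $j'\ne j$, choose an affine function $\phi_{j'}$ with $\phi_{j'}(p_{j'})=0$ and $\phi_{j'}(p_j)=1$. For $r\in S$, define

$$f_r=\prod_{j'\in Y_r}\phi_{j'}\ \prod_{i'\in K_r}\frac{\ell_{i'}}{\ell_{i'}(p_j)} .$$

The denominators are non-zero by B2, since $j\notin R(K_r)$. The degree of $f_r$ is at most $|Y_r|+|K_r|\le k$. Furthermore, $f_r(p_j)=1$, and $f_r(p_{j'})=0$ for every $j'\in Y(s_r)\setminus\{j\}$. Hence $f_r\cdot s_r$ agrees with $s_r$ on the arcs entering $j$ and vanishes on all other arcs. In other words, $f_r\cdot s_r=\delta_js_r$. Summing over $r$, we obtain

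$$\delta_j\sigma_X=\sum_{r\in S}\mu_r\,(f_r\cdot s_r)\ \in\ \mathcal M .$$

By (6) and Lemma 4(i), $\sigma_X$ equals 0 on $(i,j)$ and 1 on every other arc entering $j$. Therefore $\delta_j-\delta_j\sigma_X$ is the indicator function of the arc $(i,j)$. It belongs to $\mathcal M$ because $\delta_j\in\mathcal L$.

The space $\mathcal M$ does not depend on the arc. It thus contains the indicator functions of all $m$ arcs, and (7) follows. ∎

For $\rho=2$ and $\lambda=\log(N+1)\ge1$, we have $\binom{k+2}{2}\le\frac12(4t\lambda)(5t\lambda)$. This gives the form of the bound that we use below.

**Corollary 6** *If B1 holds and B2 holds with $\rho=2$, then every partial reformulation with $D$ variables and $N$ inequalities satisfies*

$$D+1\ \ge\ \frac{m}{10\,t^2\log^2(N+1)} .$$

Assumption B1 cannot be dropped. If $R(i)=J$ for all $i$, then B2 holds trivially, and $C$ is described by one equation and non-negativity.

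## 3 Applications

### 3.1 Scheduling with Periodic Windows

Consider a horizon of $q$ days with $2q^2$ periods each. The demand nodes are the pairs $(d,\tau)$ with $0\le d<q$ and $0\le\tau<2q^2$. The supply nodes are the worker types $(a,h)$ with $0\le a<q^2$ and $0\le h<q$. A worker of type $(a,h)$ takes one assignment. The worker is available in period $a$ of day 0, and $h$ periods later on each following day than on the day before:

$$R(a,h)=\{(d,\ a+hd):\ 0\le d<q\}. \tag{8}$$

All of these pairs are demand nodes, since $a+hd<2q^2$. If period $\tau$ of day $d$ is given the number $2q^2d+\tau$, then (8) is an arithmetic progression with step $2q^2+h$. The instance has $n=3q^3$ nodes and $m=q^4$ arcs. Geometrically, it is the standard grid of points and lines with many incidences, see Elekes [6].

#### 3.1.1 Lower bounds

**Lemma 7** *The instance (8) satisfies B2 with $\rho=2$, and it satisfies B1 with $t=t_q$, where $t_q=q^{o(1)}$.*

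**Proof.** For B2, regard $(d,\tau)$ as a point of the plane and take $\ell_{(a,h)}(d,\tau)=\tau-a-hd$. Different types give different lines, so B1(a) holds.

To verify B1(b), fix a type $(a,h)$ and a node $(d^*,\tau^*)\notin R(a,h)$. Then $\Delta=\tau^*-a-hd^*$ is non-zero. Suppose that the window of $(a',h')$ contains $(d^*,\tau^*)$ and a node $(d,a+hd)$. Then $\tau^*-a-hd=h'(d^*-d)$, or equivalently,

$$\Delta=(h'-h)(d^*-d).$$

Hence $|\Delta|<q^2$, and $h'-h$ is a positive or negative divisor of $\Delta$. Moreover, $h'$ determines $a'=\tau^*-h'd^*$. We can therefore take $t_q$ to be twice the largest number of positive divisors of a positive integer below $q^2$. This is $q^{o(1)}$ by the divisor bound [11, Theorem 315]. ∎

**Proof of Theorem 1(i).** Apply Corollary 6 with $t=q^{o(1)}=m^{o(1)}$, and use $D+1\le2D$ and $\log(N+1)\le2\log N$. ∎

By the theorem of Szemerédi and Trotter [15], $n$ points and $n$ distinct lines in the plane have $O(n^{4/3})$ incidences. For windows given by distinct lines in the plane, the worst-case number of variables in a reformulation of polynomial size is therefore $n^{4/3-o(1)}$.

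For slightly sparser instances, the factor $m^{o(1)}$ can be replaced by a constant.

**Corollary 8** *For every $0<\varepsilon<1$ there are arbitrarily large instances with $m\ge n^{4/3-\varepsilon}$, whose windows are arithmetic progressions, such that every partial reformulation satisfies*

$$D+1\ \ge\ \frac{\varepsilon^2\,m}{2250\,\log^2(N+1)} .$$

**Proof.** In (8), keep each worker type independently with probability $q^{-\varepsilon}$. This preserves B1(a) and B2. Let $t=\lceil14/\varepsilon\rceil\le15/\varepsilon$, and let $q$ be so large that $t_q\le q^{\varepsilon/2}$.

For a given pair of nodes, B1(b) counts at most $t_q$ types. At least $t$ of them are kept with probability at most $(t_qq^{-\varepsilon})^t\le q^{-7}$. There are at most $2q^6$ pairs, so B1 holds with this $t$ with probability at least $1-2/q$.

By Chebyshev's inequality, at least $q^{3-\varepsilon}/2$ types are kept with probability tending to 1. In that case $m\ge q^{4-\varepsilon}/2\ge n^{4/3-\varepsilon}$ for large $q$, since $n\le3q^3$. Both events occur for some outcome, and Corollary 6 applies. ∎

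#### 3.1.2 A reformulation based on blocks

We next show that some variables can be saved. We divide the arcs into small dense blocks and project out the flow variables of each block separately.

**Lemma 9** *For every integer $1\le\beta\le q$, the instance (8) has a reformulation with at most $36m/\beta$ variables and at most $36m\,2^{\beta^3}$ inequalities.*

**Proof.** An arc is specified by a triple $(a,h,d)$. Write

$$d=d_0+d_1,\qquad h=h_0+h_1,\qquad a+hd_0=g_0+g_1,$$

where $d_0$ and $h_0$ are multiples of $\beta$, $g_0$ is a multiple of $\beta^2$, $0\le d_1,h_1<\beta$, and $0\le g_1<\beta^2$. The arcs with the same $(d_0,h_0,g_0)$ form a *block*. The number of blocks is at most

$$\lceil q/\beta\rceil^2\,\lceil2q^2/\beta^2\rceil\ \le\ 12m/\beta^4 .$$

Within a block, the supply node of an arc is determined by $(h_1,g_1)$, so there are at most $\beta^3$ supply nodes. The demand node is

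$$\big(d_0+d_1,\ \ g_0+h_0d_1+(g_1+h_1d_1)\big).$$

It is determined by $d_1$ and by the number $g_1+h_1d_1<2\beta^2$, so there are at most $2\beta^3$ demand nodes.

The cone $C$ is the sum of the cones of the blocks. Give each block its own supply and demand variables, describe its cone by Proposition 2, and let $\pi$ add up the blocks. Each block uses at most $3\beta^3$ variables and at most $2^{\beta^3}+3\beta^3\le3\cdot2^{\beta^3}$ inequalities. Multiplying by the number of blocks gives the claim. ∎

**Proof of Theorem 1(ii).** Take $\beta=\lfloor(\tfrac13\log N)^{1/3}\rfloor$. Since $n^3\le N\le2^n$, we have $1\le\beta\le q$. Also $N^{2/3}\ge9q^6\ge36m$, so the number of inequalities in Lemma 9 is at most $36mN^{1/3}\le N$. Finally, $\beta\ge\frac12(\frac13\log N)^{1/3}$, so the number of variables is at most $72\cdot3^{1/3}m/\log^{1/3}N\le104\,m/\log^{1/3}N$. ∎

### 3.2 Integer Formulations

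Scheduling models are integer programs. One might hope to save variables by describing only the integer points of $C$, or by using integer auxiliary variables. If the supplies are unbounded and the data are rational, neither helps.

**Corollary 10** *Let $Q$ be a polyhedron given by rational data, with $D$ variables and $N$ inequalities, and let $\pi$ be affine. Let $Q'$ consist of the points of $Q$ that are integral in a prescribed set of coordinates. If*

$$C\cap\mathbb Z^n\ \subseteq\ \pi(Q')\ \subseteq\ C,$$

*then $C$ has a reformulation with $D$ variables and $N$ inequalities. In particular, (7) holds under B1 and B2, and Theorem 1(i) holds for such formulations of the instance (8).*

**Proof.** Let $Q^0=\{z:Az\ge0,\ A'z=0\}$, and let $\pi^0$ be the linear part of $\pi$. By Meyer's theorem [13], the convex hull of the non-empty set $Q'$ is a polyhedron with recession cone $Q^0$. It can thus be written as $F+Q^0$ for some polytope $F$. Since $C$ is the convex hull of its integer points,

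$$C=\pi(\operatorname{conv}Q')=\pi(F)+\pi^0(Q^0).$$

Comparing recession cones gives $C=\pi^0(Q^0)$. ∎

### 3.3 Matching and Matroid Polytopes

The perfectly matchable subgraph polytope of Balas and Pulleyblank [3] is the convex hull of the vectors $\sum_{e\in M}\chi^e$, where $M$ ranges over the matchings in $E$. It contains every $\chi^e$ and is contained in $C$. Any extended formulation of it is therefore a partial reformulation.

Replacing each $x_i$ by $1-x_i$ maps this polytope onto the base polytope of the transversal matroid presented by the sets $\{i\}\cup R(i)$, $i\in I$. Indeed, a transversal represents each $i$ either by itself or by its partner in a matching. Corollary 6 and Lemma 7 give the following.

**Corollary 11** *There are bipartite graphs with $n$ nodes, and transversal matroids with $n$ elements, for arbitrarily large $n$, with the following property. Every linear extended formulation of the perfectly matchable subgraph polytope, or of the base polytope, that has $N\ge2$ inequalities has at least $n^{4/3-o(1)}/\log^2N$ variables.*

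## 4 Conclusion

We have shown that the implicit modeling of transportation constraints depends in an essential way on the structure of the windows. For intervals, all flow variables can be exchanged for polynomially many inequalities. For the arithmetic progressions (8), an exact reformulation of polynomial size saves at most a factor $n^{o(1)}$ in the number of variables.

We have not determined the worst case over arbitrary windows. With polynomially many inequalities, it lies between $n^{4/3-o(1)}$ and $O(n^2/\log n)$ variables. We also do not know whether a bound like Corollary 6 holds under B1 alone, or which power of $\log N$ between $1/3$ and $2$ is correct in Theorem 1. Our proof uses exactness and gives no bound for approximate reformulations.

## References

[1] I. Addou and F. Soumis, "Bechtold-Jacobs generalized model for shift scheduling with extraordinary overlap", *Annals of Operations Research*, 155 (2007), 177–205.

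[2] M. Aprile, Y. Faenza, S. Fiorini, T. Huynh and M. Macchia, "Extension complexity of stable set polytopes of bipartite graphs", *Proceedings of WG 2017*; arXiv:1702.08741.

[3] E. Balas and W. Pulleyblank, "The perfectly matchable subgraph polytope of a bipartite graph", *Networks*, 13 (1983), 495–516.

[4] S. Bechtold and L. Jacobs, "Implicit modeling of flexible break assignments in optimal shift scheduling", *Management Science*, 36 (1990), 1339–1351.

[5] T. Çezik and O. Günlük, "Reformulating linear programs with transportation constraints – with applications to workforce scheduling", manuscript, December 2002.

[6] G. Elekes, "Sums versus products in number theory, algebra and Erdős geometry", in *Paul Erdős and his Mathematics II*, Bolyai Society Mathematical Studies, 11 (2002), 241–290.

[7] S. Fiorini, V. Kaibel, K. Pashkovich and D. O. Theis, "Combinatorial bounds on nonnegative rank and extended formulations", *Discrete Mathematics*, 313 (2013), 67–83.

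[8] A. Gál, "A characterization of span program size and improved lower bounds for monotone span programs", *Computational Complexity*, 10 (2001), 277–296.

[9] D. Gale, "A theorem on flows in networks", *Pacific Journal of Mathematics*, 7 (1957), 1073–1082.

[10] M. X. Goemans, "Smallest compact formulation for the permutahedron", *Mathematical Programming*, 153 (2015), 5–11.

[11] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th edition, Oxford University Press, (2008).

[12] V. Kaibel and S. Weltge, "Lower bounds on the sizes of integer programs without additional variables", *Mathematical Programming*, 154 (2015), 407–425.

[13] R. R. Meyer, "On the existence of optimal solutions to integer and mixed-integer programming problems", *Mathematical Programming*, 7 (1974), 223–235.

[14] A. A. Razborov, "Applications of matrix methods to the theory of lower bounds in computational complexity", *Combinatorica*, 10 (1990), 81–93.

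[15] E. Szemerédi and W. T. Trotter, "Extremal problems in discrete geometry", *Combinatorica*, 3 (1983), 381–392.

[16] G. Thompson, "Improved implicit optimal modeling of the labor shift scheduling problem", *Management Science*, 41 (1995), 595–607.

[17] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs", *Journal of Computer and System Sciences*, 43 (1991), 441–466.
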